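\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\GA}{\mathbf\Gamma}
\newcommand{\Er}{\mathsf E}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Reaching All Quantum Maps with Switchable Bounded Noise\\
in Infinite Dimensions:\\ Logarithmic Noise Time and the Optimal Rate}
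\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One may ask of a Markovian control system not only which states it can reach, but which quantum maps, and how long its noise must act to produce them. We study these questions for infinite dimensional systems whose Hamiltonian part is strongly approximately operator controllable and whose noise, given by finitely many bounded Lindblad operators, can be switched on and off. Only the time during which the noise is on is counted. We show that all channels $\Phi$ between finite dimensional subspaces can be reached to diamond-norm error $\eps$ in a dimension-independent noise time $O(\log(2D/\eps))$, $D=\max\{1,\|\Phi(\one)\|\}$, \emph{if and only if} the Lindblad operators have a common orthonormal sequence of approximate eigenvectors which is not one for their adjoints. The propagators are then strongly dense in \emph{all} quantum maps, which never happens in finite dimensions. For a single Lindblad operator the condition holds on a norm-open dense set. Under the same condition we find the minimal noise time to leading order: at any fixed error, $m$ copies of $\Phi$ acting next to an arbitrarily large idle register take time $m\Delta(\Phi)/\kappa+o(m)$. Here $\Delta(\Phi)$ is the largest entropy decrease caused by $\Phi$, and $\kappa$ is the largest rate at which the noise, taken modulo compact operators, removes entropy.
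\end{abstract}

\section{Introduction and Overview}

\subsection{From Reachable States to Reachable Maps}

A controlled master equation of Kossakowski--Lindblad form \cite{GKS76,Lind76} is a bilinear control system for the propagator,
\begin{equation}\label{eq:master}
\dot F(t)=-\big(i\ad_{H(t)}+\gamma(t)\GA\big)F(t),\qquad F(0)=\id,\qquad H(t)=H_0+\sum\nolimits_j u_j(t)H_j .
\end{equation}
It acts on the trace class $\mathcal B^1(\cH)$ of a separable Hilbert space, and the noise is
\[
\GA=\sum_{k=1}^r\GA_{V_k},\qquad \GA_V(\rho)=\tfrac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger .
\]
The finitely many amplitudes $u_j(t)\in\mathbb R$ and the switch $\gamma(t)\in\{0,1\}$ are piecewise constant. The propagators form a semigroup $\cS$ of quantum maps, i.e.\ of completely positive trace-preserving maps, also called channels.

Most of what is known about $\cS$ concerns its orbits. In finite dimensions, unitary control and switchable amplitude damping approximately reach every state \cite{BWS16,DES19}. Malvetti, vom Ende, Dirr and Schulte-Herbr\"uggen showed that a pure state can be approached exactly when the $V_k$ have a common eigenvector which is not a common eigenvector of their adjoints \cite[Thm.~4.7]{MEDS23}. In infinite dimensions, vom Ende, Dirr, Keyl and Schulte-Herbr\"uggen \cite{EDKS19} proved that for one compact normal $V\ne0$ the closed orbit consists of the states majorized by the initial one. Their setting is our starting point.

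In these results the controls may depend on the initial state. To process unknown quantum information one needs to understand $\cS$ itself. In finite dimensions there is a known obstruction: solutions of \eqref{eq:master} have positive determinant, whereas some channels have negative determinant \cite{WC08}. Schemes that produce all channels therefore assume an irreversible primitive, such as measurement with feedback \cite{LV01} or an ancilla that can be prepared and discarded \cite{WPBR07,CGJ26}. Whether open-loop noise control can replace feedback on the level of maps is asked, for finite dimensional systems with non-Markovian noise, in \cite[note~45]{BWS16}.

An infinite dimensional system contains its own workspace. If the noise happens to be amplitude damping of a tensor factor, that factor is a resettable qubit, and Stinespring's theorem gives all channels. A general noise has no such structure. It may heat more than it cools, or it may cool only by destroying the information to be processed. Here we determine which bounded noises produce all channels in logarithmic time, and we solve the associated time-optimal problem to leading order.

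\subsection{Main Results}

Throughout, $\dim\cH=\infty$ and the following assumptions are in force.
\begin{itemize}
\item[(A1)] $H_0$ is selfadjoint, possibly unbounded, and the $H_j$ are bounded and selfadjoint.
\item[(A2)] The Hamiltonian part is strongly approximately operator controllable \cite[Def.~1]{EDKS19}: the unitaries reachable with $\gamma=0$ are strongly dense in the unitary group.
\item[(A3)] $V_1,\dots,V_r$ are bounded and are switched together by $\gamma$.
\end{itemize}
We assume neither compactness, normality, unitality nor commutativity of the noise.

\begin{defi}\label{def:time}
Let $\cS(t)$ be the set of propagators with \emph{noise time} $\int\gamma\le t$. For a channel $\Phi:M_d\to M_{d'}$ between matrix algebras, choose isometries $J:\C^d\to\cH$, $J':\C^{d'}\to\cH$ and put
\begin{align*}
\tau_\eps(\Phi)&=\inf\big\{t:\ \|F\circ\Ad_J-\Ad_{J'}\circ\,\Phi\|_\diamond<\eps\text{ for some }F\in\cS(t)\big\},\\
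T_\eps(\Phi)&=\sup\nolimits_n\tau_\eps(\Phi\otimes\id_n).
\end{align*}
\end{defi}

Here $\Ad_J=J(\cdot)J^\dagger$ and $\inf\emptyset=\infty$. By (A2) the choice of $J,J'$ is irrelevant. No partial trace is taken at the end, so all workspace must be emptied by the dynamics itself. The time $T_\eps$ also requires that an idle register of arbitrary size be left intact. Write $D(\Phi)=\max\{1,\|\Phi(\one)\|\}$, and let $\Er_N=\tr:M_N\to\C$ be the channel that \emph{erases} an $N$-level system. Logarithms are natural.

\begin{thm}\label{thm:criterion}
Under (A1)--(A3) the following are equivalent.
\begin{itemize}
\item[(a)] There are $\lambda_1,\dots,\lambda_r\in\C$ and an orthonormal sequence $(x_j)$ in $\cH$ with
\[
\lim_{j\to\infty}\sum\nolimits_k\|(V_k-\lambda_k)x_j\|^2=0,\qquad
\limsup_{j\to\infty}\sum\nolimits_k\|(V_k-\lambda_k)^\dagger x_j\|^2>0 .
\]
\item[(b)] There is a constant $C$ such that for all channels $\Phi$ between matrix algebras and $0<\eps\le1$,
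\[
T_\eps(\Phi)\le C\log\big(2D(\Phi)/\eps\big).
\]
\item[(c)] $\liminf_{\eps\downarrow0}T_\eps(\Er_2)/\log(1/\eps)<\infty$.
\end{itemize}
If they hold, the strong closure of $\cS$ is the set of all quantum maps on $\mathcal B^1(\cH)$.
\end{thm}

Condition (a) is the finite dimensional cooling criterion of \cite{MEDS23}, read modulo compact operators. By (b), it makes every unital channel reachable in a noise time that depends on the accuracy alone. For a single noise operator it is the typical case.

\begin{corollary}\label{cor:generic}
For $r=1$, the operators $V$ satisfying (a) contain a norm-open dense subset of $\mathcal B(\cH)$.
\end{corollary}

To state the optimal rate, let $\cA$ be the $C^*$-algebra generated by $\one$, the $V_k$ and the compact operators $\mathcal K(\cH)$.

\begin{defi}\label{def:model}
An \emph{(essential) model} is a unital $*$-representation $\pi$ of $\cA$ on a separable Hilbert space $\cG\neq\{0\}$ which vanishes on $\mathcal K(\cH)$. Its noise is $\GA^\pi=\sum_k\GA_{\pi(V_k)}$. With $S$ the von Neumann entropy and $[x]_+=\max\{x,0\}$, put
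\[
\kappa=\sup_{\pi,\sigma,h}\frac{\big[S(\sigma)-S(e^{-h\GA^\pi}\sigma)\big]_+}{h},\qquad
\Delta(\Phi)=\max_\rho\big[S(\rho)-S(\Phi(\rho))\big]_+ .
\]
The supremum runs over all models $\pi$, all states $\sigma$ of finite entropy on $\cG$, and all $h>0$.
\end{defi}

\begin{thm}\label{thm:rate}
Assume (A1)--(A3) and condition (a). Then $0<\kappa<\infty$, and for every channel $\Phi$ between matrix algebras and every $0<\eps<2$,
\[
\lim_{m\to\infty}\frac{T_\eps(\Phi^{\otimes m})}{m}=\frac{\Delta(\Phi)}{\kappa}.
\]
\end{thm}

The quantity $\Delta(\Phi)$ is the positive part of the thermodynamic capacity of Faist, Berta and Brand\~ao \cite{FBB21}, and $\log\|\Phi(\one)\|$ is the one-shot work cost of \cite{FDOR15}. Those papers count pure qubits and allow a heat bath to be used and discarded freely. Here nothing can be discarded, and the cost is the time for which one fixed noise acts between arbitrarily many unitaries. We use one result of \cite{FBB21}, stated in Appendix~A.

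\begin{corollary}\label{cor:local}
Let $V_k=A_k\otimes\one$ on $\cH=\C^p\otimes\ell^2$. Then (a) holds if and only if the matrices $A_k$ have a common eigenvector which is not one for all $A_k^\dagger$. In that case Theorem~\ref{thm:rate} also holds with $\tau_\eps$ in place of $T_\eps$, and
\[
\kappa=\sup_\sigma\Big(-\sum\nolimits_k\tr\big(\GA_{A_k}(\sigma)\log\sigma\big)\Big),
\]
where $\sigma$ runs over the invertible states on $\C^p$. For one amplitude-damped qubit, $A=|0\rangle\langle1|$, this gives $\kappa=\max_{0<x<1}x\log\frac{1-x}{x}\approx0.2785$. Erasure then costs $\log2/\kappa\approx2.49$ damping times per qubit.
\end{corollary}

Theorem~\ref{thm:criterion} characterizes logarithmic time. It does not characterize mere density of $\cS$, as part (i) of the next statement shows. Part (ii) concerns an unbounded noise, and shows that perfect cooling of states need not give all maps.

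\begin{proposition}\label{prop:scope}
\begin{itemize}
\item[(i)] Let $r=1$. No compact $V$ satisfies (a). Nevertheless, for all $V$ in a dense $G_\delta$-subset of $\mathcal K(\cH)$, the semigroup $\cS$ is strongly dense in all quantum maps.
\item[(ii)] Let $F$ be a finite product of unitary channels and photon-loss channels $e^{-t\GA_a}$ on one bosonic mode. Then $\|F\circ\Ad_J-\Ad_{J'}\circ(\Er_2\otimes\id_2)\|_\diamond\ge1-1/\sqrt3$ for all isometries $J,J'$.
\end{itemize}
\end{proposition}

Section~\ref{sec:tools} passes from the system to its essential models and from general channels to erasure. Section~\ref{sec:idea} states the two key estimates and explains the argument. Appendix~A collects notation and cited results. Appendices~B and~C prove Theorems~\ref{thm:criterion} and~\ref{thm:rate}, and Appendix~D proves the remaining statements above.

\section{From Quantum Maps via Essential Models to Erasure}\label{sec:tools}

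\subsection{Words and Essential Models}

A \emph{word of duration $t$} is a finite product of unitary channels and maps $e^{-s\GA}$ whose times $s$ add up to $t$. Let $\cW(t)$ be the strong closure of the words of duration at most $t$. The same notions make sense in any model. The next lemma extends the Trotter argument of \cite{EDKS19} and is proved in Appendix~A.

\begin{lemma}\label{lem:words}
\begin{itemize}
\item[(i)] $\cW(t)$ is the strong closure of $\cS(t)$. In Definition~\ref{def:time} one may replace $\cS(t)$ by $\cW(t)$, or by the words of duration at most $t$.
\item[(ii)] $\cW(s)\cW(t)\subseteq\cW(s+t)$, and $\cW(0)$ contains all isometric channels. If $\GA'$ is a finite convex combination of unitary conjugates of $\GA$ plus a bounded Hamiltonian term, then $e^{-t\GA'}\in\cW(t)$. The same holds in every infinite dimensional model.
\item[(iii)] $T_{\eps+\eps'}(\Phi'\circ\Phi)\le T_{\eps'}(\Phi')+T_\eps(\Phi)$, and $T_{\eps+\eta}(\Phi)\le T_\eps(\Phi')$ whenever $\|\Phi-\Phi'\|_\diamond\le\eta$. The same holds for $\tau$.
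\end{itemize}
\end{lemma}

Whatever can be done in a model can be done in the system, in the same time.

\begin{lemma}\label{lem:imitate}
Let $G$ be a word in a model $\pi$ and let $\eta>0$. There are an isometry $J:\cG\to\cH$ and a word $F$ on $\cH$ of the same duration with $\|F\circ\Ad_J-\Ad_J\circ\,G\|_\diamond<\eta$.
\end{lemma}
\begin{proof}
Voiculescu's theorem, (V) in Appendix~A, gives isometries $J_\nu$ with $\|AJ_\nu-J_\nu\pi(A)\|\to0$ for all $A\in\cA$. Hence $\|\GA\circ\Ad_{J_\nu}-\Ad_{J_\nu}\circ\,\GA^\pi\|_\diamond\to0$. By Duhamel's formula the same holds for the two semigroups at any fixed time. A unitary $U$ on $\cG$ is intertwined exactly with the unitary $J_\nu UJ_\nu^\dagger+\one-J_\nu J_\nu^\dagger$. Add the errors of the finitely many factors.
\end{proof}

Conversely, vectors that escape every finite dimensional subspace of $\cH$ see a model.

\begin{lemma}\label{lem:limit}
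Let $I\ne\emptyset$ be countable. For each $\nu$, let $(\psi_i^\nu)_{i\in I}$ be orthonormal in $\C^{n_\nu}\otimes\cH$. Suppose $(\one\otimes A)\psi_i^\nu\to0$ for all $i$ and all compact $A$. Then there are a model $\pi$ and orthonormal $\psi_i\in\cG$ such that, along a subsequence,
\[
\langle\psi_i^\nu,(\one\otimes A)\psi_j^\nu\rangle\to\langle\psi_i,\pi(A)\psi_j\rangle\qquad(i,j\in I,\ A\in\cA).
\]
\end{lemma}
\begin{proof}
As $\cA$ is separable, the left-hand sides have limits $\omega_{ij}(A)$ along a subsequence. The form $\langle(A_i),(B_j)\rangle=\sum_{ij}\omega_{ij}(A_i^\dagger B_j)$ on finitely supported families in $\cA$ is positive semidefinite, and left multiplication by $A$ has norm at most $\|A\|$. Separation and completion give $\pi$ and the $\psi_i$. Since $\mathcal K(\cH)$ is an ideal, the hypothesis implies that $\pi$ vanishes on it.
\end{proof}

The hypothesis holds if the reduced states of the $\psi_i^\nu$ on $\cH$ tend to zero in operator norm. This is how the idle register will enter. Let $\rho$ be a state on $\C^n\otimes\cH$ with marginal $\one/n$ on $\C^n$, and let $\psi$ be a unit eigenvector with eigenvalue $f>0$. Since $f\psi\psi^\dagger\le\rho$ and the two reduced states of $\psi$ have the same non-zero spectrum,
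\begin{equation}\label{eq:spread}
\|\psi_\cH\|\le\frac1{nf},\qquad\text{where }\psi_\cH=\tr_{\C^n}\psi\psi^\dagger .
\end{equation}

\begin{lemma}\label{lem:aprime}
Condition (a) is equivalent to
\begin{itemize}
\item[(a$'$)] Some model has a unit vector $w$ with $\pi(V_k)w=\lambda_kw$ for all $k$ and $\pi(V_k)^\dagger w\ne\bar\lambda_kw$ for some $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Given (a), apply Lemma~\ref{lem:limit} to a subsequence of $(x_j)$ that attains the upper limit. Given (a$'$), take the isometries $J_\nu$ of (V) for the model $\pi\otimes\one$ on $\cG\otimes\ell^2$. Put $x_\nu=J_\nu(w\otimes\xi_\nu)$, with the unit vector $\xi_\nu$ chosen so that $x_\nu\perp x_1,\dots,x_{\nu-1}$.
\end{proof}

\subsection{Combining Random Isometries with Erasure}

Stinespring's theorem reduces a channel to the erasure of an ancilla whose size is the Kraus rank. Random mixing of the Kraus operators allows a much smaller ancilla. Kotowski and Kotowski \cite{KK26} use such mixing to simulate unital channels probabilistically with an ancilla of dimension $O(\log d)$. We need the following approximate variant, in which $d$ does not appear.

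\begin{lemma}\label{lem:sampling}
Let $\Phi:M_d\to M_{d'}$ be a channel with $d'\ge d$, and let $N\in\mathbb N$. There is a finite mixture $\Xi:M_d\to M_{d'}\otimes M_N$ of isometric channels with
\[
\|(\id\otimes\Er_N)\circ\Xi-\Phi\|_\diamond\le2\sqrt{\|\Phi(\one)\|/N}.
\]
\end{lemma}
\begin{proof}
Let $K_j$ be Kraus operators of $\Phi$, and put $K=\sum_jg_jK_j$ with independent $g_j$ uniform on $\{\pm1,\pm i\}$. Then $\mathbb E\,K\rho K^\dagger=\Phi(\rho)$, $\mathbb E\,K^\dagger K=\one$, and
\[
\mathbb E(K^\dagger K)^2=\sum_{i,j}K_i^\dagger K_iK_j^\dagger K_j+\sum_{i\ne j}K_i^\dagger K_jK_j^\dagger K_i\le(1+\|\Phi(\one)\|)\one .
\]
Take independent copies $K^{(1)},\dots,K^{(N)}$ and set $W=N^{-1/2}\sum_lK^{(l)}\otimes|l\rangle$. Write $W=U|W|$ with an isometry $U$. Then
\[
\mathbb E(W-U)^\dagger(W-U)=\mathbb E(|W|-\one)^2\le\mathbb E(W^\dagger W-\one)^2\le N^{-1}\|\Phi(\one)\|\,\one .
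\]
For a unit vector $\psi$ of the input and a reference,
\[
\|W\psi\psi^\dagger W^\dagger-U\psi\psi^\dagger U^\dagger\|_1\le(\|W\psi\|+1)\,\|(W-U)\psi\|.
\]
Take expectations and use the Cauchy--Schwarz inequality with $\mathbb E\|W\psi\|^2=1$. Since $(\id\otimes\Er_N)\circ\mathbb E\Ad_W=\Phi$, the mixture $\Xi=\mathbb E\Ad_U$ has the stated property.
\end{proof}

The restriction $d'\ge d$ is harmless, since the output space can be enlarged.

\section{Idea behind the Main Results}\label{sec:idea}

The upper bounds rest on the following proposition, proved in Appendix~B.

\begin{proposition}\label{prop:cool}
If (a) holds, there is $C_0$ such that for all $0<\eps\le1$, all $N$, and all finite mixtures $\Xi$ of isometric channels between matrix algebras,
\[
T_\eps(\Er_N)\le C_0\log(2N/\eps),\qquad T_\eps(\Xi)\le C_0\log(2/\eps).
\]
\end{proposition}

The lower bound in Theorem~\ref{thm:rate} rests on a speed limit for the R\'enyi entropies $S_\alpha(\rho)=(1-\alpha)^{-1}\log\tr\rho^\alpha$, proved in Appendix~C. Let $\Omega_n$ be the maximally entangled state of the idle register $\C^n$ and a reference $\C^n$ outside the system.

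\begin{proposition}\label{prop:speed}
One has $\kappa<\infty$, and for every $\delta>0$ there is $\alpha\in(1,2]$ with the following property. Let $\rho_0$ be a state on some $\C^d$ and let $n$ be large enough, depending on $\rho_0$ and $\delta$. Then, for any embedding of $\C^d\otimes\C^n$ in $\cH$, every word of duration $t$ takes $\rho_0\otimes\Omega_n$ to a state $\omega$ with
\[
S_\alpha(\omega)\ge S_\alpha(\rho_0)-(\kappa+2\delta)t .
\]
\end{proposition}

\noindent\emph{Sketch of the proof of Theorem~\ref{thm:criterion}.}
In a model, (a$'$) provides a vector $w$ that keeps its population and is fed by another vector $e$. Only part of the population of $e$ arrives at $w$. The rest is scattered, and this may create more entropy than is removed. The scattered weights, however, form a branching process whose $q$-th moment decays for $q<1$ close to $1$. Two eigenvalues of a state can therefore be almost merged in a fixed time. Models are available with infinite multiplicity, so all eigenvalues can be merged in pairs at once, without disturbing the idle register. This gives Proposition~\ref{prop:cool}, and Lemma~\ref{lem:sampling} then gives (b). For the converse we follow the largest eigenvalue of the joint state of system and reference. By \eqref{eq:spread} its eigenvector sees only the models. If (a) fails, this eigenvalue cannot approach $1$ at a fixed exponential rate.

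\medskip
\noindent\emph{Sketch of the proof of Theorem~\ref{thm:rate}.}
By Theorem~\ref{thm:criterion}, channels with $\Phi(\one)\le\one$ cost bounded time. We use them to reshape the register to be erased into many copies of a state on which the noise removes entropy almost at the rate $\kappa$. Then we apply the noise to each copy, compress, and repeat. Such cycles are familiar from algorithmic cooling \cite{BMRVV02} and from the capacities of Hamiltonians \cite{BHLS03}. The converse cannot use $S$ directly, because in infinite dimensions an error of weight $\eps$ may carry any amount of entropy. R\'enyi entropies with $\alpha>1$ are insensitive to such tails. The main step is to show that their rates of decrease are at most $\kappa+o(1)$ as $\alpha\downarrow1$, uniformly over all states and models.

\section{Conclusions and Outlook}

For operator controllable systems with finitely many bounded, switchable Lindblad operators, one spectral condition decides whether all channels are reachable in logarithmic noise time. A generic single noise operator satisfies it. When it holds, the optimal noise time per copy of a channel is the entropy the channel can remove, divided by the rate at which the noise can remove it. Both the condition and the rate are unchanged by compact perturbations of the $V_k$.

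We have not found a criterion for density of $\cS$ without a time bound, and Proposition~\ref{prop:scope}(i) shows that it must differ from (a). We have not determined the best coefficient of $\log(1/\eps)$ in (b). Finally, (A2) gives no estimate of the time spent on coherent control. Our lower bounds apply equally to the total time, and to noise that cannot be switched off, but the upper bounds concern the noise time only.

\section*{Appendix A: Notation and Basics}

Maps on the trace class converge \emph{strongly} if they converge pointwise in trace norm. On channels, composition is jointly continuous in this topology. On a finite dimensional input space, strong convergence implies convergence in the diamond norm $\|\Lambda\|_\diamond=\sup_n\|\Lambda\otimes\id_n\|_{1\to1}$. We put $v=\sum_k\|V_k\|^2$, and we also write $V_k$ for $\one\otimes V_k$. Four known results are used.

\begin{itemize}
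\item[(V)] \emph{Voiculescu's theorem} \cite{Voi76}, \cite[Sec.~II.5]{Dav96}. Let $\cA\subseteq\mathcal B(\cH)$ be a separable unital $C^*$-algebra. Let $\pi$ be a unital representation on a separable space $\cG$ that vanishes on $\cA\cap\mathcal K(\cH)$. Then there are isometries $J_\nu:\cG\to\cH$ with $\|AJ_\nu-J_\nu\pi(A)\|\to0$ for all $A\in\cA$.

\item[(K)] \emph{Kubo--Ando connections} \cite{KA80}. Every continuous operator monotone $\varphi:[0,\infty)\to[0,\infty)$ defines a binary operation on bounded positive operators which is monotone in both arguments. For commuting $A,B$ it equals the strong limit of $(A+\eta)\,\varphi\big((B+\eta)(A+\eta)^{-1}\big)$ as $\eta\downarrow0$.

\item[(T)] \emph{Typical subspaces} \cite{Sch95}. Let $s=S(\sigma)<\infty$ and $\delta>0$. For large $b$ there are spectral projections $P_b$ of $\sigma^{\otimes b}$ of rank at most $e^{b(s+\delta)}$ such that $\tr P_b\sigma^{\otimes b}\to1$ and the state $\sigma_b=P_b\sigma^{\otimes b}/\tr P_b\sigma^{\otimes b}$ has norm at most $e^{-b(s-\delta)}$. In particular $\|\sigma_b-\sigma^{\otimes b}\|_1\to0$. This is the weak law of large numbers for $-\log\sigma$, so it also holds in infinite dimensions.

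\item[(F)] \emph{Smoothing of tensor powers} \cite[Sec.~6 and Prop.~3.1, with trivial Hamiltonians]{FBB21}. Let $\Phi$ be a channel between matrix algebras and let $\delta,\eta>0$. For all large $m$ there is a completely positive trace non-increasing map $\Lambda$ with $\|\Lambda-\Phi^{\otimes m}\|_\diamond\le\eta$ and $\|\Lambda(\one)\|\le e^{m(\Delta(\Phi)+\delta)}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
By (A2), every unitary channel is a strong limit of elements of $\cS(0)$. For constant $H=H_0+\sum_ju_jH_j$, Trotter's formula gives, as in \cite[App.~D]{EDKS19}, the strong limits
\[
\big(e^{it\ad_H/n}e^{-t(i\ad_H+\GA)/n}\big)^n\to e^{-t\GA},\qquad
\big(e^{-it\ad_H/n}e^{-t\GA/n}\big)^n\to e^{-t(i\ad_H+\GA)} .
\]
Both preserve the noise time, so the two closures in (i) agree. The rest of (i) follows because the inequality in Definition~\ref{def:time} is strict. For (ii), note that every isometry of an infinite dimensional space is a strong limit of unitaries, and apply the Lie product formula to the bounded summands of $\GA'$. Part (iii) is the triangle inequality, since channels are contractions in diamond norm.
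\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:criterion}}

\begin{proof}[Proof of Proposition~\ref{prop:cool}]
A mixture of isometries is a fixed embedding followed by a mixture of unitaries, and it remains one when an idle register is added. So fix $n$ and a finite mixture $\Xi=\sum_x\mu_x\Ad_{U_x}$ of unitary channels on $M_n$. All constants below are independent of $n$ and $\Xi$.

Take $\pi$ and $w$ from (a$'$). By Lemmas~\ref{lem:words} and~\ref{lem:imitate} we may work in the model $\pi\otimes\one\otimes\one$ on $\cG\otimes\ell^2\otimes\C^n$. Subtracting a scalar from a Lindblad operator changes the generator by a bounded Hamiltonian term. We may therefore use $L_k=\pi(V_k)-\lambda_k$, for which $L_kw=0$.

\medskip\noindent
\textbf{Step 1: an elementary transfer.}
Put $A_k=ww^\dagger L_k$ and $B_k=(\one-ww^\dagger)L_k$. Averaging the generator with its conjugate under the reflection $\one-2ww^\dagger$ gives the generator with Lindblad operators $A_k,B_k$. (The same averaging appears in \cite[Thm.~3.3]{CGJ26}.) Let $(f_j)_{j\ge0}$ be an orthonormal basis of $\ell^2$, let $P_j=f_jf_j^\dagger$, and call $o=w\otimes f_0$ the \emph{target}. Average once more, with weights $\mu_x$, over conjugation by
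\[
oo^\dagger\otimes U_x+(\one-oo^\dagger)\otimes\one .
\]
This leaves $B_k\otimes\one\otimes\one$ unchanged and replaces $A_k\otimes\one\otimes\one$ by the operators $\sqrt{\mu_x}\,A_k\otimes\big(P_0\otimes U_x+(\one-P_0)\otimes\one\big)$. Let $G\in\cW(1)$ be the resulting evolution for unit time.

Some $L_k^\dagger w$ is non-zero, and it is orthogonal to $w$. Normalize it to a unit vector $e$, so that $A_ke\ne0$ for this $k$. Define
\[
\chi=e^{\mathcal L}(ee^\dagger),\qquad
\mathcal L(X)=\sum\nolimits_k\Big(B_kXB_k^\dagger-\tfrac12\big(L_k^\dagger L_kX+XL_k^\dagger L_k\big)\Big).
\]
Then $\chi\ge0$ and $\chi w=0$. The trace of $e^{t\mathcal L}(ee^\dagger)$ is non-increasing and has derivative $-\sum_k\|A_ke\|^2<0$ at $t=0$, so $\tr\chi<1$. With $\Xi_0=\Xi$ and $\Xi_j=\id$ for $j\ge1$, we have for all $Y\in M_n$
\begin{equation}\label{eq:transfer}
\begin{aligned}
G(ww^\dagger\otimes P_j\otimes Y)&=ww^\dagger\otimes P_j\otimes Y,\\
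G(ee^\dagger\otimes P_j\otimes Y)&=\chi\otimes P_j\otimes Y+(1-\tr\chi)\,ww^\dagger\otimes P_j\otimes\Xi_j(Y).
\end{aligned}
\end{equation}
The operator $\mathcal L^l(ee^\dagger)$ has rank at most $(r+2)^l$. Truncating the exponential series thus approximates $\chi$ with exponentially growing rank and superexponentially small error. Hence the eigenvalues of $\chi$ decay faster than any power, and $\tr\chi^{1/2}<\infty$. By dominated convergence we can fix $q\in(\frac12,1)$ with
\[
\theta:=\tr\chi^q<1 .
\]

\noindent
\textbf{Step 2: lists of weights.}
Consider maps of the form
\begin{equation}\label{eq:config}
Y\mapsto(1-\tr X)\,oo^\dagger\otimes\Xi(Y)+X\otimes Y,\qquad X\ge0,\quad Xo=0,\quad\tr X\le1 .
\end{equation}
We describe $X$ by the finite or infinite list $y$ of its non-zero eigenvalues, and put $Z(y)=\sum_iy_i^q\ge\tr X$.

Choose any family of disjoint pairs, each consisting of a \emph{receiver} and a \emph{donor}. Donors are entries of the list. Receivers are entries of the list or the target. Apply an isometry of $\cG\otimes\ell^2$ which fixes $o$ and sends each pair to $(w\otimes f_j,e\otimes f_j)$, with its own index $j$. The pair containing the target uses $j=0$. Each unpaired eigenvector is sent to some $w\otimes f_j$, again with its own index. Such an isometry exists if we leave infinitely many indices unused. Then apply $G$.

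By \eqref{eq:transfer}, this \emph{step} takes unit time and preserves the form \eqref{eq:config}. A donor of weight $y_i$ gives $y_i(1-\tr\chi)$ to its receiver and is replaced by its \emph{descendants}, the non-zero eigenvalues of $y_i\chi$. Their $q$-th powers add up to $\theta y_i^q$. Unpaired entries do not change.

\medskip\noindent
\textbf{Step 3: merging two weights.}
Fix one receiver and a donor of weight $1$. From the current list of descendants, which initially consists of the donor alone, select finitely many entries that carry at least half of the sum of $q$-th powers. Use them one after another as donors for the same receiver. This multiplies the sum by at most $(1+\theta)/2$. Repeating, we obtain a schedule with a finite number $L$ of steps after which the sum is at most
\[
\eta:=(1-2^{q-1})/2>0 .
\]
Applied to a donor of weight $y_i$, the same schedule adds at most $y_i$ to the receiver and leaves descendants whose $q$-th powers add up to at most $\eta y_i^q$. It can be run on any family of disjoint pairs simultaneously.

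\medskip\noindent
\textbf{Step 4: a contracting round.}
Order the list as $y_1\ge y_2\ge\dots$, padded with zeros. Run the schedule on the pairs $(\text{target},y_1)$, $(y_2,y_3)$, $(y_4,y_5),\dots$, omitting pairs whose donor is zero. Since
\[
(y_{2j}+y_{2j+1})^q\le2^qy_{2j}^q\le2^{q-1}(y_{2j-1}^q+y_{2j}^q),
\]
the new list $y'$ satisfies $Z(y')\le(2^{q-1}+\eta)Z(y)=(1-\eta)Z(y)$.

Embed $\C^N$ in $o^\perp$ and start from $X=\one_N/N$, for which $Z\le N$. After $l$ rounds we have a channel $F\in\cW(lL)$ such that $Y\mapsto F(\one_N/N\otimes Y)$ has the form \eqref{eq:config} with
\[
\tr X\le N(1-\eta)^l .
\]

\noindent
\textbf{Step 5: the errors.}
For $N=1$, this map is within $2(1-\eta)^l$ of $Y\mapsto oo^\dagger\otimes\Xi(Y)$ in diamond norm. This proves the second bound.

For the first bound take $\Xi=\id$. All operations then act trivially on $\C^n$, so $F=F_0\otimes\id_n$. Every state on $\C^N$ is at most $\one_N$, so its image under $F_0$ has weight at most $\zeta=N^2(1-\eta)^l$ outside $o$. For any input with a reference, compressing the output by $oo^\dagger$ changes it by at most $2\sqrt\zeta$ in trace norm. The compressed operator lies below the desired output, and their traces differ by at most $\zeta$. Thus $F_0$ is within $2\sqrt\zeta+\zeta$ of $oo^\dagger\tr(\cdot)$ in diamond norm on $M_N$, and $l=O(\log(2N/\eps))$ rounds suffice.
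\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:criterion}}]
``(a) $\Rightarrow$ (b)'': For $0<\eta\le1$, Lemma~\ref{lem:sampling}, Lemma~\ref{lem:words}(iii) and Proposition~\ref{prop:cool} give
\begin{equation}\label{eq:reduce}
T_{3\eta}(\Phi)\le T_\eta(\Er_N)+C_0\log(2/\eta)\qquad\text{whenever }N\ge4D(\Phi)/\eta^2 .
\end{equation}
Take $\eta=\eps/3$ and the least such $N$, and apply Proposition~\ref{prop:cool} again.

\medskip\noindent
``(b) $\Rightarrow$ (c)'' is immediate.

\medskip\noindent
``(c) $\Rightarrow$ (a)'': Suppose (a) fails, and let $\delta>0$. For a unit vector $\psi\in\C^n\otimes\cH$ put $\lambda_k=\langle\psi,V_k\psi\rangle$ and
\[
\ell(\psi)=\sum\nolimits_k\|(V_k-\lambda_k)\psi\|^2,\qquad g(\psi)=\sum\nolimits_k\|(V_k-\lambda_k)^\dagger\psi\|^2\le v .
\]
There is an integer $\nu\ge2$ such that, for all $n$,
\begin{equation}\label{eq:gainloss}
\|\psi_\cH\|\le1/\nu\quad\Longrightarrow\quad g(\psi)\le\delta+\nu\,\ell(\psi).
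\end{equation}
Indeed, a sequence of counterexamples with $\nu\to\infty$ would have $\ell\to0$ and $g\ge\delta$. Lemma~\ref{lem:limit} would then give (a$'$), contrary to Lemma~\ref{lem:aprime}.

Let $n=2\nu$, and take a word of duration $t$ that implements $\Er_2\otimes\id_n$ with error less than $\eps$. Apply it to $\frac12\one_2\otimes\Omega_n$. Let $f(s)$ be the largest eigenvalue of the joint state $\rho(s)$ at noise time $s$. Unitaries do not change it, $f(0)=\frac12$, and $f(t)>1-\eps$. The marginal of the reference stays $\one/n$.

Where $f>\frac12$, this eigenvalue is simple and piecewise differentiable. Let $\psi$ be its eigenvector. The vectors $(V_k-\lambda_k)\psi$ and $(V_k-\lambda_k)^\dagger\psi$ lie in $\psi^\perp$, on which $\rho\le1-f$. Hence
\begin{equation}\label{eq:fdot}
\dot f=\sum\nolimits_k\Big(\langle V_k^\dagger\psi,\rho V_k^\dagger\psi\rangle-f\|V_k\psi\|^2\Big)\le(1-f)\,g(\psi)-f\,\ell(\psi).
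\end{equation}
By \eqref{eq:spread} we may use \eqref{eq:gainloss}. It gives $\dot f\le\delta(1-f)$ whenever $f\ge\nu/(\nu+1)$. Therefore $\eps>1-f(t)\ge e^{-\delta t}/(\nu+1)$, and
\[
T_\eps(\Er_2)\ge\frac1\delta\log\frac1{(\nu+1)\eps}.
\]
As $\delta$ was arbitrary, (c) fails.

\medskip\noindent
\emph{Density.} We use only that $\tau_\eps$ is finite for all $\eps>0$ and all channels between matrix algebras. Let $\Lambda$ be a quantum map on $\mathcal B^1(\cH)$, and let $\Pi_d$ project onto the first $d$ vectors of an orthonormal basis $(e_j)$. The channels
\[
X\mapsto\Pi_{d'}X\Pi_{d'}+\tr\big((\one-\Pi_{d'})X\big)\,e_1e_1^\dagger
\]
tend strongly to the identity. So the restriction of $\Lambda$ to $\mathcal B(\Pi_d\cH)$ is a diamond-norm limit of channels between matrix algebras. Hence some $F_d\in\cS$ is within $1/d$ of $\Lambda$ on $\mathcal B(\Pi_d\cH)$, and $F_d\to\Lambda$ strongly. Conversely, strong limits of quantum maps are quantum maps.
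\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:rate}}

The following notation applies in a model, where we now write $V_k$ for $\pi(V_k)$, and on $\C^n\otimes\cH$. Let $\sigma\ge0$ be trace class, with orthonormal eigenbasis $(e_i)$ and eigenvalues $p_i$. Put
\[
R_{ij}=\sum\nolimits_k|\langle e_i,V_ke_j\rangle|^2,\qquad
Q(\varphi,\sigma)=\sum_{i,j:\ p_j>0}R_{ij}\,p_j\,\varphi(p_i/p_j).
\]
The $R_{ij}$ are the transition rates used in \cite{MEDS23}. All row and column sums of $R$ are at most $v$, so $Q(1,\sigma)$ and $Q(x,\sigma)$ are at most $v\tr\sigma$.

For $\alpha\in(1,2]$ put $\beta=1-1/\alpha$ and $\varphi_\beta(x)=(x^\beta-1)/\beta$. If $\dot\rho=-\GA\rho$, then $\frac{d}{dt}\tr\rho^\alpha=\alpha\tr(\rho^{\alpha-1}\dot\rho)$. Evaluating this in an eigenbasis of $\rho$ gives
\begin{equation}\label{eq:renyi}
\frac{d}{dt}S_\alpha(\rho)=-Q(\varphi_\beta,\sigma),\qquad\sigma=\rho^\alpha/\tr\rho^\alpha .
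\end{equation}
Since $\varphi_\beta(x)\le x$, the entropy $S_\alpha$ decreases at a rate of at most $v$. Letting $\alpha\downarrow1$ in the integrated inequality gives $\kappa\le v$.

\begin{lemma}\label{lem:regular}
For every $\delta>0$ there is $\beta\in(0,\frac12]$ such that $Q(\varphi_\beta,\sigma)\le\kappa+\delta$ for all states $\sigma$ in all models.
\end{lemma}
\begin{proof}
We may assume $v>0$. The series
\begin{equation}\label{eq:Qbeta}
\beta\,Q(\varphi_\beta,\sigma)=\sum\nolimits_{i,j}R_{ij}\,p_i^\beta p_j^{1-\beta}-\sum\nolimits_{j,k}p_j\|V_ke_j\|^2
\end{equation}
converge absolutely, so it suffices to treat $\sigma$ of finite rank. The idea is to add a small population to every level into which $\sigma$ can leak.

\medskip\noindent
\textbf{Step 1: regularization.}
Let $\Psi(X)=\sum_k(V_kXV_k^\dagger+V_k^\dagger XV_k)$. For $0<\vartheta\le\min\{1,1/(4v)\}$ set
\[
\tilde\sigma=\sum\nolimits_{l\ge0}\vartheta^l\Psi^l(\sigma).
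\]
Then $\tilde\sigma\ge\sigma$, $\tr\tilde\sigma\le1+4v\vartheta\le2$, and $\vartheta\Psi(\tilde\sigma)\le\tilde\sigma$. The $l$-th term has rank at most $(2r)^l\operatorname{rank}\sigma$ and trace at most $2^{-l}$. So the ordered eigenvalues of $\tilde\sigma$ are $O(i^{-1-c})$ for some $c>0$, and $\hat\sigma=\tilde\sigma/\tr\tilde\sigma$ has finite entropy.

The inequality $\vartheta\Psi(\tilde\sigma)\le\tilde\sigma$ shows that the support of $\tilde\sigma$ reduces every $V_k$. We restrict to this support. By Douglas' factorization lemma \cite{Dou66}, each $A\in\{V_k,V_k^\dagger\}$ satisfies
\begin{equation}\label{eq:douglas}
A\tilde\sigma^{1/2}=\tilde\sigma^{1/2}\tilde A\qquad\text{for some }\tilde A\text{ with }\|\tilde A\|\le\vartheta^{-1/2}.
\end{equation}
In particular,
\begin{equation}\label{eq:inverse}
Q(1/x,\tilde\sigma)=\sum\nolimits_k\tr\big(\tilde V_k\tilde\sigma\tilde V_k^\dagger\big)\le2r/\vartheta .
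\end{equation}

\noindent
\textbf{Step 2: the entropy rate of $\hat\sigma$.}
By \eqref{eq:douglas}, the map $Y\mapsto\hat\sigma^{1/2}Y\hat\sigma^{1/2}$ intertwines an operator-norm bounded map with $\GA^\pi$. Therefore
\[
e^{-h\GA^\pi}\hat\sigma=\hat\sigma-h\GA^\pi\hat\sigma+\hat\sigma^{1/2}Y_h\hat\sigma^{1/2},\qquad\|Y_h\|=O(h^2).
\]
Positivity of the relative entropy gives
\[
S(e^{-h\GA^\pi}\hat\sigma)\le-\tr\big((e^{-h\GA^\pi}\hat\sigma)\log\hat\sigma\big)=S(\hat\sigma)-h\,Q(\log,\hat\sigma)+O(h^2).
\]
The trace is evaluated in the eigenbasis of $\hat\sigma$. All sums converge absolutely, because $S(\hat\sigma)<\infty$ and $\sum_jR_{ij}p_j\le p_i/\vartheta$ for this state. Letting $h\downarrow0$ gives $Q(\log,\hat\sigma)\le\kappa$. By homogeneity,
\begin{equation}\label{eq:logbound}
Q(\log,\tilde\sigma)\le\kappa(1+4v\vartheta).
\end{equation}

\noindent
\textbf{Step 3: comparison with $\sigma$.}
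Put $s=\vartheta^2$ and $\varphi(x)=\log(1+x/s)$, which is operator monotone. Apply (K) to right and left multiplication by $\sigma$, and then by $\tilde\sigma\ge\sigma$, on the Hilbert--Schmidt operators. Evaluating the two quadratic forms at $V_k$ and summing over $k$ gives
\[
Q(\varphi,\sigma)\le Q(\varphi,\tilde\sigma).
\]
Here $V_k$ need not be Hilbert--Schmidt. Both forms are bounded by $X\mapsto s^{-1}\tr(\tilde\sigma XX^\dagger)$, so the inequality passes from finite-rank compressions of $V_k$ to $V_k$.

Now use $\log(x+s)=\varphi(x)-\log(1/s)$, the estimate $Q(1,\tilde\sigma)-Q(1,\sigma)\le4v^2\vartheta$, and $\log(x+s)\le\log x+s/x$. With \eqref{eq:inverse} and \eqref{eq:logbound} we get
\begin{align*}
Q(\log(x+s),\sigma)&\le Q(\log(x+s),\tilde\sigma)+4v^2\vartheta\log(1/s)\\
&\le\kappa(1+4v\vartheta)+2r\vartheta+8v^2\vartheta\log(1/\vartheta).
\end{align*}
Fix $\vartheta$, independently of $\pi$ and $\sigma$, so that this is at most $\kappa+\delta/2$.

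Finally, for $y=x+s$ and $\beta\le\frac12$, Taylor's formula gives
\[
\varphi_\beta(x)\le\varphi_\beta(y)\le\log y+\tfrac\beta2(\log y)^2\max\{1,y^\beta\}\le\log y+\tfrac\beta2\big((\log s)^2+3y\big).
\]
Thus $Q(\varphi_\beta,\sigma)\le\kappa+\delta/2+\frac\beta2v\big((\log s)^2+6\big)$. Choose $\beta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
We have seen that $\kappa\le v$. Take $\beta$ from Lemma~\ref{lem:regular}, and put $\alpha=1/(1-\beta)$ and $z=\tr\rho_0^\alpha$. We claim that for large $n$, every state $\rho$ on $\C^n\otimes\cH$ with marginal $\one/n$ and $\tr\rho^\alpha\ge z$ satisfies
\begin{equation}\label{eq:claim}
Q(\varphi_\beta,\rho^\alpha/\tr\rho^\alpha)\le\kappa+2\delta .
\end{equation}
Given the claim, \eqref{eq:renyi} shows that $S_\alpha$ decreases at a rate of at most $\kappa+2\delta$ whenever it is at or below its initial value $S_\alpha(\rho_0)$. Unitaries leave it unchanged, so the proposition follows.

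Suppose states $\rho^\nu$ with $n_\nu\to\infty$ violate \eqref{eq:claim}. Let $p_1^\nu\ge p_2^\nu\ge\dots$ be the eigenvalues of $\sigma^\nu=(\rho^\nu)^\alpha/\tr(\rho^\nu)^\alpha$, with eigenvectors $\psi_i^\nu$. The $i$-th eigenvalue of a state is at most $1/i$, so $p_i^\nu\le i^{-\alpha}/z$. Along a subsequence, $p^\nu$ therefore converges in $\ell^1$ to a probability vector $p$.

Let $I=\{i:p_i>0\}$. For $i\in I$, the $i$-th eigenvalue of $\rho^\nu$ is eventually bounded away from zero. By \eqref{eq:spread}, Lemma~\ref{lem:limit} applies to $(\psi_i^\nu)_{i\in I}$. It yields a model containing the state $\sigma=\sum_{i\in I}p_i\psi_i\psi_i^\dagger$.

Each term of \eqref{eq:Qbeta} with indices in $I$ converges. For any index set $E$, H\"older's inequality bounds the total contribution of the terms having an index in $E$ by $3v\big(\sum_{i\in E}p_i^\nu\big)^\beta$. Taking for $E$ the complement of a large finite subset of $I$ shows that $Q(\varphi_\beta,\sigma^\nu)\to Q(\varphi_\beta,\sigma)\le\kappa+\delta$. This is a contradiction.
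\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
``$\ge$'': We may assume $\Delta(\Phi)>0$. Let $\rho$ attain $\Delta(\Phi)$, fix $\delta>0$, and take $\alpha$ from Proposition~\ref{prop:speed}. Let $\rho_m$ be the typical truncation of $\rho^{\otimes m}$ from (T). Then $S_\alpha(\rho_m)\ge-\log\|\rho_m\|\ge m(S(\rho)-\delta)$.

Choose $n$ as in Proposition~\ref{prop:speed} for $\rho_m$. Take a word of duration $t$ that implements $\Phi^{\otimes m}\otimes\id_n$ with error less than $\eps$. Its output $\omega$ on $\rho_m\otimes\Omega_n$ is within $\eps+o(1)$ of $\Phi(\rho)^{\otimes m}\otimes\Omega_n$ in trace norm. By (T), there is a projection $P$ of rank at most $e^{m(S(\Phi(\rho))+\delta)}$ with $\tr P\omega\ge1-\eps/2-o(1)$. H\"older's inequality gives
\[
\tr P\omega\le(\operatorname{rank}P)^\beta(\tr\omega^\alpha)^{1/\alpha}=(\operatorname{rank}P)^\beta e^{-\beta S_\alpha(\omega)} .
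\]
Since $\eps<2$, it follows that $S_\alpha(\omega)\le m(S(\Phi(\rho))+\delta)+O(1)$. Proposition~\ref{prop:speed} now yields
\begin{equation}\label{eq:lower}
(\kappa+2\delta)\,T_\eps(\Phi^{\otimes m})\ge m(\Delta(\Phi)-2\delta)-O(1).
\end{equation}
For $\Phi=\Er_2$ we have $\Delta=\log2$, and $T_\eps(\Phi^{\otimes m})=O(m)$ by Theorem~\ref{thm:criterion}. As $\delta$ is arbitrary, \eqref{eq:lower} forces $\kappa>0$. Letting $m\to\infty$ and then $\delta\downarrow0$ gives the lower bound for every $\Phi$.

\medskip\noindent
``$\le$'': We first treat erasure. By Proposition~\ref{prop:cool}, the number
\[
c_*=\sup_{0<\eps\le1}\ \limsup_{N\to\infty}\frac{T_\eps(\Er_N)}{\log N}
\]
is finite. We show that $c_*\le1/\kappa$. Take a model $\pi$, a time $h>0$, and states $\sigma$ and $\sigma'=e^{-h\GA^\pi}\sigma$ with entropies $s'<s<\infty$. Let $0<2\delta<s-s'$ and put
\[
b=\Big\lceil\frac{\log N}{s-\delta}\Big\rceil,\qquad N'=\big\lfloor e^{b(s'+\delta)}\big\rfloor .
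\]
For large $N$, the typical states of (T) satisfy $\|\sigma_b\|\le1/N$ and $\operatorname{rank}\sigma'_b\le N'$. Define channels on $M_N$ by
\[
\Theta(X)=\tr(X)\,\sigma_b,\qquad\Theta'(X)=\tr(X)\,\sigma_b' .
\]
Since $D(\Theta)=1$, Theorem~\ref{thm:criterion} gives $T_{\eps/4}(\Theta)\le C\log(8/\eps)$.

Consider the model on $\cG^{\otimes b}\otimes\C^n$ in which $\pi$ acts on the first factor. Using swaps of the factors, $(e^{-h\GA^\pi})^{\otimes b}\otimes\id_n$ is a word of duration $bh$. Composed with $\Theta\otimes\id_n$, it is within $o(1)$ of $\Theta'\otimes\id_n$ in diamond norm as $N\to\infty$, uniformly in $n$. By Lemma~\ref{lem:imitate}, $T_{\eps/2}(\Theta')\le bh+C\log(8/\eps)$ for large $N$. Regard $\Theta'$ as a channel into $M_{N'}$. Then $\Er_N=\Er_{N'}\circ\Theta'$, so
\[
T_\eps(\Er_N)\le bh+C\log(8/\eps)+T_{\eps/2}(\Er_{N'}).
\]
Dividing by $\log N$ and letting $N\to\infty$ gives $c_*(s-\delta)\le h+c_*(s'+\delta)$. Hence $c_*\le h/(s-s')$ as $\delta\downarrow0$. Optimizing over $\pi,\sigma,h$ gives $c_*\le1/\kappa$.

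Now let $\Phi$ be arbitrary, put $\eta=\eps/5$, and take $\Lambda$ from (F) for some $\delta>0$. The operator $M=\one-\Lambda^*(\one)$ satisfies $0\le M\le\eta$. So
\[
\Lambda'(X)=\Lambda(X)\oplus M^{1/2}XM^{1/2}
\]
is a channel into an enlarged output space. It is within $2\eta$ of $\Phi^{\otimes m}$, and $D(\Lambda')\le e^{m(\Delta(\Phi)+\delta)}$. Apply \eqref{eq:reduce} with $N=\lceil4e^{m(\Delta(\Phi)+\delta)}/\eta^2\rceil$ to obtain
\[
\limsup_{m\to\infty}\frac{T_\eps(\Phi^{\otimes m})}{m}\le\limsup_{m\to\infty}\frac{T_\eta(\Er_N)+C_0\log(2/\eta)}{m}\le\frac{\Delta(\Phi)+\delta}{\kappa}.
\]
Let $\delta\downarrow0$.
\end{proof}

\section*{Appendix D: Generic Noise, Local Noise, Compact Noise and Photon Loss}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $\mathcal O$ be the set of $V$ such that, for some $\mu\in\C$, the operator $V-\mu$ has infinite dimensional kernel and range of finite codimension. This says that $V-\mu$ is semi-Fredholm of index $+\infty$, so $\mathcal O$ is open. For such $V$, the adjoint $(V-\mu)^\dagger$ is bounded below on a closed subspace of finite codimension. Any orthonormal sequence in $\ker(V-\mu)$ therefore verifies (a).

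To show that $\mathcal O$ is dense, let $V$ be arbitrary and $\eta>0$. Choose a point $\lambda$ of maximal modulus in the essential spectrum of $V$. It is a boundary point, so $V-\lambda$ is not left invertible modulo compact operators. Hence there is an orthonormal sequence with $\sum_j\|(V-\lambda)x_j\|^2<\eta^2$. Let $P$ project onto its closed span. Let $B$ be a backward shift of infinite multiplicity on $\ran P$. With respect to $\ran P\oplus\ker P$, define
\[
V^0=V-(V-\lambda)P=\begin{pmatrix}\lambda&X\\0&Y\end{pmatrix},\qquad
V'=\begin{pmatrix}\lambda+\eta B&X\\0&Y\end{pmatrix}.
\]
Then $V^0-V$ is compact and $\|V'-V\|<2\eta$. Choose $\mu$ with $|\mu|>|\lambda|$ and $|\mu-\lambda|<\eta$. Since $V^0-\mu$ is Fredholm, $\ran(Y-\mu)$ has finite codimension. The operator $\lambda-\mu+\eta B$ is onto and has infinite dimensional kernel. Thus $V'\in\mathcal O$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
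Here $\cA/\mathcal K(\cH)$ is the matrix $*$-algebra generated by $\one$ and the $A_k$. So $A\otimes\one+K\mapsto A\otimes\one$, for compact $K$, is a model, and every model is equivalent to a subrepresentation of it. The criterion follows from (a$'$) by taking components of $w\in\C^p\otimes\ell^2$. The noise of this model is $\GA$ itself, so Lemma~\ref{lem:regular} applies to all states on $\cH$. The lower bound \eqref{eq:lower} therefore needs no idle register, and the upper bound for $\tau_\eps$ follows from $\tau_\eps\le T_\eps$.

By monotonicity of the mutual information, a channel on the first factor lowers the entropy of a finite-entropy state on $\C^p\otimes\ell^2$ by at most as much as it lowers the entropy of the first marginal. Hence $\kappa$ can be computed on $\C^p$. Invertible states are dense there and remain invertible under the semigroup. So $\kappa$ is the supremum of $-\frac d{dt}S$ over them, which is the stated formula.

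For a qubit state with eigenvalues $1-x\ge x$, this rate equals $\big(R_{12}x-R_{21}(1-x)\big)\log\frac{1-x}x$. For $A=|0\rangle\langle1|$ we have $R_{12}\le1$ and $R_{21}\ge0$, with equality in both for the state $\operatorname{diag}(1-x,x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
(i) If $V$ is compact and $(x_j)$ is orthonormal, then $Vx_j\to0$ and $V^\dagger x_j\to0$. The first limit in (a) forces $\lambda=0$, and then the second condition fails.

Let $\mathcal O_n$ be the set of compact $V$ with $\tau_{1/n}(\Er_n\otimes\id_n)<\infty$. It is open, because a fixed word depends continuously on $V$ in diamond norm. To see that it is dense, approximate $V$ by
\[
V^0\oplus\big(\eta\,|0\rangle\langle1|\otimes\one_L\big)\oplus0,
\]
where $V^0$ is a finite matrix, $\eta>0$ is small, and $L=2^{n-1}n$. On the middle block $(\C^2)^{\otimes n}\otimes\C^n$, the noise resets the first qubit as $t\to\infty$ and leaves the other factors alone. Resetting the $n$ qubits in turn implements $\Er_n\otimes\id_n$ to any accuracy.

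By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$. For $V$ in this set, restriction to subspaces gives $\tau_\eps(\Er_N\otimes\id_n)<\infty$ for all $N,n,\eps$. By Stinespring's theorem, $\tau_\eps(\Phi)<\infty$ for every channel between matrix algebras. The density argument of Appendix~B now applies.

\medskip\noindent
(ii) Apply $F$ to $\frac12\one_2\otimes\Omega_2$. By approximating $J$ and the finitely many unitaries, we may assume that all states along the way have bounded photon number. Then \eqref{eq:fdot} remains valid with $V=a$. The commutation relation gives $g=\ell+1$. The operator $(a-\lambda)^\dagger(a-\lambda)$ is unitarily equivalent to the number operator, so by \eqref{eq:spread}
\[
\ell\ge1-\|\psi_\cH\|\ge1-\frac1{2f}.
\]
For $f>\frac12$ it follows that
\[
\dot f\le(1-f)-(2f-1)\,\ell\le\frac{-6f^2+6f-1}{2f}.
\]
The right-hand side is negative for $f>f_*=(3+\sqrt3)/6$. Since $f(0)=\frac12$, we always have $f\le f_*$. The desired output is pure, so the trace-norm error is at least $2(1-f_*)=1-1/\sqrt3$.
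\end{proof}

\begin{thebibliography}{99}

\bibitem{BHLS03}
Bennett, C.~H., Harrow, A.~W., Leung, D.~W., and Smolin, J.~A., \emph{IEEE Trans. Inf. Theory} \textbf{49} (2003), 1895.

\bibitem{BWS16}
Bergholm, V., Wilhelm, F.~K., and Schulte-Herbr\"uggen, T., \emph{Arbitrary $n$-Qubit State Transfer Implemented by Coherent Control and Simplest Switchable Local Noise}, arXiv:1605.06473.

\bibitem{BMRVV02}
Boykin, P.~O., Mor, T., Roychowdhury, V., Vatan, F., and Vrijen, R., \emph{Proc. Natl. Acad. Sci. USA} \textbf{99} (2002), 3388.

\bibitem{CGJ26}
Cai, J., Govindarajan, A., and Junge, M., \emph{Avoiding Exponentially Large Groups with Open Quantum System Technology}, arXiv:2610.01932.

\bibitem{Dav96}
Davidson, K.~R., \emph{$C^*$-Algebras by Example}, Amer. Math. Soc., Providence, 1996.

\bibitem{DES19}
Dirr, G., vom Ende, F., and Schulte-Herbr\"uggen, T., \emph{Reachable Sets from Toy Models to Controlled Markovian Quantum Systems}, arXiv:1905.01224.

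\bibitem{Dou66}
Douglas, R.~G., \emph{Proc. Amer. Math. Soc.} \textbf{17} (1966), 413.

\bibitem{FBB21}
Faist, P., Berta, M., and Brand\~ao, F.~G.~S.~L., \emph{Thermodynamic Implementations of Quantum Processes}, \emph{Commun. Math. Phys.} \textbf{384} (2021), 1709, arXiv:1911.05563.

\bibitem{FDOR15}
Faist, P., Dupuis, F., Oppenheim, J., and Renner, R., \emph{Nat. Commun.} \textbf{6} (2015), 7669.

\bibitem{GKS76}
Gorini, V., Kossakowski, A., and Sudarshan, E.~C.~G., \emph{J. Math. Phys.} \textbf{17} (1976), 821.

\bibitem{KK26}
Kotowski, M. and Kotowski, M., \emph{Randomized Simulation of Quantum Channels Using Small Ancilla}, arXiv:2606.08784.

\bibitem{KA80}
Kubo, F. and Ando, T., \emph{Math. Ann.} \textbf{246} (1980), 205.

\bibitem{Lind76}
Lindblad, G., \emph{Commun. Math. Phys.} \textbf{48} (1976), 119.

\bibitem{LV01}
Lloyd, S. and Viola, L., \emph{Phys. Rev. A} \textbf{65} (2001), 010101.

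\bibitem{MEDS23}
Malvetti, E., vom Ende, F., Dirr, G., and Schulte-Herbr\"uggen, T., \emph{Reachability, Coolability, and Stabilizability of Open Markovian Quantum Systems with Fast Unitary Control}, arXiv:2308.00561.

\bibitem{Sch95}
Schumacher, B., \emph{Phys. Rev. A} \textbf{51} (1995), 2738.

\bibitem{Voi76}
Voiculescu, D., \emph{Rev. Roumaine Math. Pures Appl.} \textbf{21} (1976), 97.

\bibitem{EDKS19}
vom Ende, F., Dirr, G., Keyl, M., and Schulte-Herbr\"uggen, T., \emph{Reachability in Infinite Dimensional Unital Open Quantum Systems with Switchable GKS-Lindblad Generators}, arXiv:1902.03085.

\bibitem{WC08}
Wolf, M.~M. and Cirac, J.~I., \emph{Commun. Math. Phys.} \textbf{279} (2008), 147.

\bibitem{WPBR07}
Wu, R., Pechen, A., Brif, C., and Rabitz, H., \emph{J. Phys. A} \textbf{40} (2007), 5681.

\end{thebibliography}
\end{document}
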